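# Adaptive Tree Regression in a Stream under Any Update-Time Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regression on a doubling metric space when observations come one at a time and only $\mathcal O(u)$ operations are allowed per observation. We give a procedure without tuning parameters whose $L_2$ risk at every time $n$ is $\mathcal O(m^{-2\alpha/(2\alpha+d)})$, where $m=n\min\{1,u/\log n\}$. The dimension $d$ and the Hölder exponent $\alpha$ are unknown, and the input distribution is arbitrary. This removes the logarithmic loss from the theorem of Kpotufe and Orabona, removes the dimension from its update time, and answers their question on adapting to smoothness. We also prove that the trade-off between $u$ and the risk is optimal among distance-based procedures, even those with query time $n^{1-\delta}$.

## 1 Introduction

A regression tree stores estimates over a partition of the input space, so that a prediction costs one search. When the data form a stream, the partition must be refined as the sample grows, and the work must fit between consecutive arrivals.

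Kpotufe and Orabona [10] showed how to do this without knowing the dimension. They assume that the regression function is Lipschitz, that a covering constant of the space has a known upper bound, and that the input distribution satisfies
$$\check C r^d\le \mu(B(x,r))\le \hat C r^d\qquad\text{for all } x \text{ and } 0<r\le 1. \tag{1}$$
Their risk bound is $\mathcal O(n^{-2/(2+d)}\log n)$. Each update is a nearest-neighbor search costing $2^{\mathcal O(d)}\log n$. They leave adaptation to smoothness open.

We treat the update time as a budget and determine the best risk it can buy. Our procedure never estimates the dimension. It spreads each search over as many steps as the budget requires and drops the observations that arrive meanwhile. It then chooses the resolution by pruning, at a constant price per node. Losing a factor $2^{\mathcal O(d)}$ in sample size changes $n^{-2/(2+d)}$ only by a constant factor, which is why the update time can be made free of $d$.

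### 1.1 Technical Overview of Results

Theorem 1 gives two oracle inequalities, valid for every budget. For Hölder functions they compare with [10] as follows.

| | Update time | Risk | Exponent | Distribution |
|---|---|---|---|---|
| [10] | $2^{\mathcal O(d)}\log n$ | $n^{-2/(2+d)}\log n$ | $\alpha=1$ | satisfies (1) |
| $u=\log n$ | $\mathcal O(\log n)$ | $n^{-2\alpha/(2\alpha+d)}$ | unknown | arbitrary |
| $u=1$ | $\mathcal O(1)$ | $(\log n/n)^{2\alpha/(2\alpha+d)}$ | unknown | arbitrary |

Our update times are worst-case, with absolute constants. Even with constant-time updates, the risk bound is smaller than that of [10]. Under a condition weaker than (1), the procedure also matches an oracle that picks the best bandwidth separately at each point, with no further logarithmic loss.

Theorem 2 gives a matching lower-bound for every budget. Theorem 3 finds the optimal trade-off on spaces that need not be doubling. There the minimax rate requires polynomial update time.

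### 1.2 Related Work

On Euclidean domains, online adaptation to smoothness is obtained by mixing bandwidths [7] or prunings [18], with rates in the ambient dimension. Locally adaptive regret bounds for adversarial data appear in [14, 17].

In the batch setting, [8] attains the Lipschitz rate on metric spaces with logarithmic query time, and [9] adapts to local smoothness and dimension up to logarithmic factors. The closest batch estimator is that of [16], which builds a cover tree on half of the sample and thresholds it on the other half. On manifolds it attains $(\log n/n)^{2s/(2s+d)}$ in time $\mathcal O(n\log n)$, with a constant exponential in $d$. It also handles smoothness $s>1$, which we do not. Trade-offs between risk and *prediction* time are studied in [11]. We know of no earlier determination of the optimal trade-off between risk and update time in our setting.

Several of our tools are classical: cover trees [2, 12], background rebuilding [19], penalized pruning [4, 6], complexity regularization [1], and the tree weights of [21]. The lower-bounds use Assouad's method [20]. They are statistical counterparts of black-box bounds for nearest-neighbor search [13] and of preprocessing–search trade-offs [3]. Our device of disclosing a symbol after many failed comparisons resembles the adversary in [5].

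## 2 Preliminaries

### 2.1 Notions of metric dimension

The space $(\mathcal X,\rho)$ has diameter at most 1, balls are closed, and $\log$ is in base 2. A set is *$r$-separated* if its points are at mutual distance greater than $r$.

**Definition 1.** $\mathcal X$ has **metric dimension** $d\ge1$, with constant $C_\rho$, if for each $0<r\le1$ it is covered by at most $C_\rho r^{-d}$ balls of radius $r$. Its **packing constant** $K$ is the largest size, over all $r$, of an $r$-separated subset of a ball of radius $6r$.

The constant $K$ is finite exactly when $\mathcal X$ is doubling. We assume this except in Theorem 3.

**Definition 2.** A probability measure $\mu$ is **$(D,\gamma)$-regular**, for an integer $\gamma\ge1$, if for all $x$ and $0<r\le 1$,
$$\mu(B(x,2r))\le D\,\mu(B(x,r)),\qquad \mu(B(x,2^{-\gamma}r))\le\tfrac12\mu(B(x,r)).$$

The local dimension of a regular measure may vary with location and scale. Condition (1) implies regularity. By comparing volumes of disjoint balls, it also gives $C_\rho\le 2^d/\check C$ and $K\le13^d\hat C/\check C$.

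### 2.2 Problem Setup

The pairs $(x_t,Y_t)$ are i.i.d. copies of $(X,Y)$, where $X\sim\mu$. The label $Y$ and the function $f(x)=\mathbb E[Y\mid X=x]$ take values in an unknown interval of length $\Delta$. The risk of $f_n$ is $\mathbb E\|f_n-f\|^2$, where the norm is that of $L_2(\mu)$. Smoothness is measured by
$$\omega(x,r)=\sup\{|f(x)-f(y)|:\rho(x,y)<r\}.$$
We call $f$ *$(\lambda,\alpha)$-Hölder*, for $0<\alpha\le1$, if $|f(x)-f(y)|\le\lambda\rho(x,y)^\alpha$ for all $x,y$.

Arithmetic, pointer operations and distance evaluations have unit cost. A **budget** is a nondecreasing sequence of positive integers with $u_{2t}\le2u_t$, such as $u_t=1$ or $u_t=\lceil\log(t+1)\rceil$. For $n\ge2$ the **effective sample size** is
$$m_n=n\min\Big\{1,\frac{u_n}{K\log n}\Big\}.$$

### 2.3 Algorithm

**The tree.** Let $r_j=2^{-j}$. A tree has levels $0,\dots,J$, and each node has a center in $\mathcal X$. The first point inserted creates a path of $J+1$ nodes centered at itself.

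The *terminal node* of $x$ is the deepest node whose center is within $r_j$ of $x$, where $j$ is the level of that node. Ties go to the oldest node, and the root always qualifies. Let $h(x)$ be the level of the terminal node. To insert $x$, we attach below its terminal node a path with levels $h(x)+1,\dots,J$, all centered at $x$. This preserves two properties:

- **(T1)** Distinct nodes of level $j$ have centers more than $r_j$ apart.
- **(T2)** A center of level $j+1$ is within $r_j$ of its parent's center.

The *cell* $A_v$ is the set of points whose terminal node is $v$ or a descendant of $v$. Summing (T2) along a path gives:

- **(T3)** If $v$ has level $j$, each point of $A_v$ is at distance less than $2r_j$ from the center of $v$.

A *pruning* $P$ is a subtree that contains the root and in which each node keeps all of its children or none. Its number of nodes is $|P|$.

**Serving pairs.** One *unit* of work examines a node, creates a node, or commits a result. An idle procedure takes the arriving pair and spends $u$ units per step on it until it is done. The pair is then *served*. Pairs arriving meanwhile are dropped. A pair unfinished at the end of a stage is abandoned, and it leaves no trace because the commit comes last.

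> **Algorithm 1.** Phase $i=0,1,\dots$ starts at time $2^{i+2}$ and has four stages of $L=2^i$ steps each. Set $J=i+6$ and $u=u_{2^{i+2}}$.
>
> 1. **Grow.** Insert the served inputs into a new tree.
> 2. **Fit.** For each served pair, add $(1,Y)$ to a counter at its terminal node. Keep the range $[y_-,y_+]$ of these labels, and let $\hat\Delta=y_+-y_-$.
> 3. **Validate.** For each served pair, clip $Y$ to $[y_-,y_+]$ to get $\tilde Y$. Add $(1,\tilde Y,\tilde Y^2)$ to a second counter at its terminal node.
> 4. **Prune.** Let $\bar y_v$ be the mean Stage 2 label in $A_v$, or $y_-$ if there is none. Let $g_P(x)=\bar y_v$ for the deepest $v\in P$ with $x\in A_v$. Compute
> $$\hat P\in\arg\min_P\ \sum_{\text{Stage 3}}(\tilde Y_t-g_P(x_t))^2+8\hat\Delta^2|P|.$$
>
> Use $f_n=g_{\hat P}$ for $2^{i+3}\le n<2^{i+4}$. If $n<8$, or if one of Stages 1–3 served no pair, use $f_n\equiv Y_1$.

The budget is the only input. In all cases $|f_n-f|\le\Delta$.

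## 3 Discussion of Results

### 3.1 Time complexity

**Lemma 1.** *Step $n$ takes $\mathcal O(u_n)$ operations, including at most $u_n$ distance evaluations. Evaluating $f_n$ takes $\mathcal O(K\log n)$ operations. Both constants are absolute.*

*If no pair costs more than $\tau$ units, each of Stages 1–3 serves at least $m=\lfloor L/\lceil\tau/u\rceil\rfloor$ pairs. We may take $\tau=3KJ$, and then $m+1>m_n/768$ in the phase that produces $f_n$.*

*Proof.* Let $Q_j$ be the set of level-$j$ nodes with center within $2r_j$ of $x$. By (T2), every node of $Q_{j+1}$ has its parent in $Q_j$. The children of $Q_j$ have centers within $3r_j=6r_{j+1}$ of $x$, so by (T1) there are at most $K$ of them. The terminal node is therefore found by examining at most $1+KJ$ nodes. Inserting and committing add at most $J+2$ units, so $\tau=3KJ$ suffices. A pair occupies at most $\lceil\tau/u\rceil$ steps, which gives $m$.

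The tree has at most $uL$ nodes. In Stage 4, the optimal cost of the subtree at $v$ is $8\hat\Delta^2$ plus the smaller of:

- the validation loss of $\bar y_v$ on $A_v$;
- its loss on the pairs terminating at $v$, plus the optimal costs of the children.

One bottom-up traversal computes these from the counters, using $\mathcal O(u)$ operations per step. A query needs one search and one walk along the path to the terminal node.

Finally, if $2^{i+3}\le n<2^{i+4}$, then $L>n/16$, $u\ge u_n/4$ and $J\le2\log n$. Hence $\lceil\tau/u\rceil\le48n/m_n$, and the last claim follows. $\square$

### 3.2 Convergence rates

**Theorem 1.** *There is an absolute constant $C$ such that, for every budget and every $n\ge2$, Algorithm 1 satisfies the following.*

*(a) If $\mathcal X$ has metric dimension $d$, then for every $\mu$ and $f$,*
$$\mathbb E\|f_n-f\|^2\le C\inf_{0<r\le1}\Big\{\mathbb E\,\omega(X,16r)^2+\frac{C_\rho\Delta^2}{m_nr^d}\Big\}.$$

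*(b) If $\mu$ is $(D,\gamma)$-regular, then for every $f$,*
$$\mathbb E\|f_n-f\|^2\le C\,\mathbb E\inf_{r\ge1/n}\Big\{\omega(X,r)^2+\frac{\gamma D^6\Delta^2}{m_n\,\mu(B(X,r))}\Big\}.$$

In (b) the bandwidth is chosen separately at each point, so the procedure adapts to local smoothness and local dimension together. Adaptation at a single point is known to cost a logarithm [15]. Part (b) shows that this cost vanishes on integration.

**Corollary 1.** *Write $\beta=2\alpha/(2\alpha+d)$ and $p=2d/(2\alpha+d)$. For an absolute constant $C$:*

*(a) If $\mathcal X$ has metric dimension $d$ and $f$ is $(\lambda,\alpha)$-Hölder, the risk is at most $C(\lambda^pv^\beta+v)$, where $v=C_\rho\Delta^2/m_n$.*

*(b) If (1) holds and $|f(x)-f(y)|\le\lambda(x)\rho(x,y)^\alpha$ for all $x,y$, the risk is at most $C(\mathbb E[\lambda(X)^p]\,v^\beta+v)$, where $v=\gamma D^6\Delta^2/(\check Cm_n)$.*

*Proof.* Take $r=\min\{1,(v/\lambda^2)^{1/(2\alpha+d)}\}$ in the corresponding part of Theorem 1, with $\lambda=\lambda(x)$ in (b). If this gives $r<1/n$ in (b), then $\lambda(x)^pv^\beta=vr^{-d}\ge\Delta^2$, and we use radius 1 instead. $\square$

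Now assume (1), as in [10]. With $u_t=\lceil\log(t+1)\rceil$ we have $m_n\ge n/K$, so the risk is $\mathcal O(n^{-2\alpha/(2\alpha+d)})$. The leading constant contains no further exponential factor in $d$, since
$$(C_\rho K)^\beta\le26^2(\hat C/\check C^2)^{2/(2+d)}.$$
With $u_t=1$ and $\alpha=1$, the bound is still smaller than that of [10] by a factor of order $(\log n)^{d/(2+d)}$.

Corollary 1(b) needs only a moment of order $p<2$. For example, it gives the rate $m_n^{-2/3}$ for piecewise Lipschitz functions on $[0,1]$ with finitely many jumps.

On the way to their risk bound, [10] also bound the in-sample error for adversarially ordered inputs. We bypass that step, and our results concern i.i.d. streams only.

### 3.3 Lower-bounds

**Definition 3.** A **$(u,q)$-procedure** at time $n$ knows $(\mathcal X,\rho,\mu)$ and sees all labels. It may randomize and has unlimited memory and computation. It learns about the inputs and the query point only by requesting distances among them, or between them and points of $\mathcal X$ that it names. It makes at most $nu$ requests before the query $x$ arrives, and at most $q$ more to output $f_n(x)$.

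This covers Algorithm 1 and the procedure of [10], and it allows amortization. In the next two theorems, *worst-case risk* refers to labels in $\{-1,1\}$ and $(1,\alpha)$-Hölder regression functions.

**Theorem 2.** *For each $d\ge1$ there is a space satisfying (1), with $C_\rho\le8^d$ and $6^d\le K\le8^d$, on which the following hold for all $\alpha\in(0,1]$.*

*(a) Let $0<\delta<1$, $n\ge n_0(d,\delta)$, $u\ge1$ and $q\le n^{1-\delta}$. For an absolute constant $c>0$, every $(u,q)$-procedure has worst-case risk at least*
$$c\,\delta\,\Big(n\min\Big\{1,\frac{u}{K\log n}\Big\}\Big)^{-2\alpha/(2\alpha+d)}.$$

*(b) For all $n,u,q$, every $(u,q)$-procedure has worst-case risk at least $2^{-9-96\alpha q/K}$.*

Part (a) matches Corollary 1 up to a factor independent of $n,u,d$ and $\alpha$. In particular, update time of order $\log n$ is necessary and sufficient for the minimax rate. By (b), that rate also needs query time $\Omega(K\log n/d)$. Thus the exponential dependence on $d$ can be removed from updates but not from queries.

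Without a bound on $K$, the exponent of the rate changes.

**Theorem 3.** *Fix $d\ge1$ and $\alpha\in(0,1]$, and consider all spaces of metric dimension $d$ with $C_\rho=1$. For an integer $u\ge1$ let*
$$\epsilon_n=\max\{n^{-1/(2\alpha+d)},\,(nu)^{-1/(2\alpha+2d)}\}.$$

*(a) Run Algorithm 1 with constant budget $u$ and depth $J=\lceil\log(1/\epsilon_L)\rceil$. On every such space and for every $\mu$, it has worst-case risk $\mathcal O(\epsilon_n^{2\alpha})$ and query time $\mathcal O(\epsilon_n^{-d})$, with constants depending only on $d$.*

*(b) For $n\ge n_0(d)$ there are such a space and a $\mu$ on which every $(u,q)$-procedure with $q\le\epsilon_n^{-(2\alpha+d)}$ has worst-case risk at least $\epsilon_n^{2\alpha}/2304$.*

Here constant-time updates give the rate of dimension $2d$, and the minimax rate needs $u=\Omega(n^{d/(2\alpha+d)})$. Unlike Theorem 1, part (a) uses $\alpha$ and $d$ to set the depth.

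## 4 Analysis

### 4.1 Bounds on a Single Phase

Fix a phase, of any depth $J$, in which each of Stages 1–3 is guaranteed to serve $m\ge1$ pairs. Whether a pair is taken depends only on earlier inputs. Hence, given the earlier stages, the pairs served in a stage form an initial segment of an i.i.d. sequence distributed as $(X,Y)$. Which pairs are served does not depend on the labels.

We compare $\hat P$ with a pruning that follows a prescribed resolution. Fix a measurable $k:\mathcal X\to\{0,\dots,J\}$ and let $S_j=\{x:k(x)\ge j\}$. Let $M_j$ be the largest size of an $r_j$-separated set each of whose points is within $6r_j$ of a point of $S_j$. Put
$$M=1+\sum_{j=1}^JM_j,\qquad \Omega_k=\mathbb E\,\omega(X,4r_{k(X)})^2.$$

**Lemma 2** (Unexplored mass). *After Stage 1, $\ \mathbb E\,\mu\{x\in S_j:h(x)<j\}\le M_j/m$ for $1\le j\le J$.*

*Proof.* Let $z_s$ be the $s$-th inserted point. Let $h_s$ be the function $h$ after $s$ insertions, with $h_0\equiv-1$. Nodes are never removed, so $h_s$ is nondecreasing in $s$. Since $z_s$ is independent of $h_{s-1}$,
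$$m\,\mathbb E\,\mu\{x\in S_j:h(x)<j\}\le\mathbb E\sum_{s=1}^m\mathbf 1\{z_s\in S_j,\ h_{s-1}(z_s)<j\}.$$
Each point counted on the right becomes a level-$j$ center lying in $S_j$. By (T1) there are at most $M_j$ of them. $\square$

**Lemma 3** (A good pruning). *There is a pruning $P^*$, determined by Stage 1, with $|P^*|\le M$ and*
$$\mathbb E\|g_{P^*}-f\|^2\le\Omega_k+2\Delta^2M/m.$$

*Proof.* Let $P^*$ consist of the root and, for each $j\ge1$, the children of all level-$(j-1)$ nodes whose cell meets $S_j$. This is a pruning because both the cells and the sets $S_j$ are nested. By (T2) and (T3), its level-$j$ centers are within $3r_{j-1}=6r_j$ of a point of $S_j$. Hence $|P^*|\le M$.

Suppose $h(x)\ge k(x)$. Then the node $v$ that predicts at $x$ has level at least $k(x)$. By (T3), all points of $A_v$ are at distance less than $4r_{k(x)}$ from $x$. Let $N_v$ be the number of pairs in $A_v$ served in Stage 2. Conditionally on the inputs,
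$$\mathbb E(\bar y_v-f(x))^2\le\omega(x,4r_{k(x)})^2+\frac{\Delta^2}{1+N_v}.$$
Indeed, the variance is at most $\Delta^2/(4N_v)$ when $N_v\ge1$, and the bound is trivial when $N_v=0$.

Given the tree, $N_v$ dominates a $\mathrm{Binomial}(m,\mu(A_v))$ variable, so $\mu(A_v)\,\mathbb E[1/(1+N_v)]\le1/m$. The second term therefore contributes at most $\Delta^2M/m$ to the risk.

The points with $h(x)<k(x)$ have expected mass at most $M/m$ by Lemma 2. Their squared error is at most $\Delta^2$. $\square$

**Lemma 4** (Selection). $\ \mathbb E\|g_{\hat P}-f\|^2\le12\,\mathbb E\|g_{P^*}-f\|^2+(32M+92)\Delta^2/m$.

*Proof.* Condition on Stages 1 and 2. Let $\tilde f(x)=\mathbb E[\tilde Y\mid X=x]$ and $e_P=\|g_P-\tilde f\|^2$. We first show that
$$\mathbb E\,e_{\hat P}\le3e_{P^*}+16\Delta^2(M+2)/m. \tag{2}$$
This is trivial if $\hat\Delta=0$, so let $\eta=1/(8\hat\Delta^2)$.

The variable $\xi=(\tilde Y-g_P(X))^2-(\tilde Y-\tilde f(X))^2$ has mean $e_P$ and satisfies $|\xi|\le\hat\Delta^2$ and $\mathbb E\xi^2\le4\hat\Delta^2e_P$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
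$$\mathbb E\exp(\pm\eta\xi)\le\exp(\pm\eta e_P+\eta e_P/2).$$
We also have $\sum_P2^{-|P|}\le1$, by induction on the tree. The sum is $1/2$ at a leaf. At any other node it is $(1+\pi)/2$, where $\pi$ is the product of the children's sums.

Let $\Sigma_s(P)$ be the sum of $\xi$ over the first $s$ terms of the i.i.d. sequence of Stage 3. By the above,
$$\sum_P2^{-|P|}\exp\big(\eta(se_P/2-\Sigma_s(P))\big)\quad\text{and}\quad\exp\big(\eta(\Sigma_s(P^*)-3se_{P^*}/2)\big)$$
are nonnegative supermartingales in $s$ with initial value at most 1. By Ville's maximal inequality, each ever exceeds $e^z$ with probability at most $e^{-z}$. Let $U$ and $U'$ be the positive parts of the logarithms of their suprema. Then $\mathbb EU\le1$ and $\mathbb EU'\le1$.

Let $T\ge m$ be the number of pairs served. As $\hat P$ minimizes $\Sigma_T(P)+|P|/\eta$,
$$\frac{Te_{\hat P}}2\le\Sigma_T(\hat P)+\frac{|\hat P|+U}\eta\le\Sigma_T(P^*)+\frac{|P^*|+U}\eta\le\frac{3Te_{P^*}}2+\frac{M+U+U'}\eta.$$
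Dividing by $T/2$ and taking expectations proves (2).

Now remove the conditioning. By exchangeability, a fresh label falls outside the range of $m$ others with probability at most $2/(m+1)$. Thus $\mathbb E\|\tilde f-f\|^2\le2\Delta^2/m$. To finish, combine (2) with
$$\|g_{\hat P}-f\|^2\le2e_{\hat P}+2\|\tilde f-f\|^2,\qquad e_{P^*}\le2\|g_{P^*}-f\|^2+2\|\tilde f-f\|^2.\qquad\square$$

Lemmas 3 and 4 give, for every $k$,
$$\mathbb E\|g_{\hat P}-f\|^2\le12\,\Omega_k+148\,\Delta^2M/m. \tag{3}$$

### 4.2 Bound on $L_2$ Error

*Proof of Theorem 1.* Both infima are at least $\Delta^2/m_n$, and the risk is at most $\Delta^2$. We may therefore assume $m_n\ge768$. Lemma 1 then gives $m\ge1$ and $m\ge m_n/1536$, so we may work with $m$ in place of $m_n$. Note that $m\le n$ and $4r_J<1/n$.

**(a)** If $r<1/n$, the second term is at least $\Delta^2$ and there is nothing to prove. Otherwise take the constant $k=\max\{0,\lfloor\log(1/(2r))\rfloor\}$. It satisfies $k\le J$ and $4r_k\le16r$.

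A ball of radius $r_j/2$ contains at most one point of an $r_j$-separated set, so $M_j\le C_\rho2^{(j+1)d}$. Also $M_j=0$ for $j>k$. Since $d\ge1$, we get $M\le3C_\rho r^{-d}$. Now apply (3).

**(b)** Put
$$V(x,r)=\frac{\gamma D^6\Delta^2}{m\,\mu(B(x,r))},\qquad R(x)=\inf_{r\ge1/n}\{\omega(x,r)^2+V(x,r)\}.$$
Since $\omega$ is nondecreasing in $r$ and $V$ is nonincreasing,
$$R(x)\ge\min\{\omega(x,s)^2,V(x,s)\}\qquad\text{for all }s>0. \tag{4}$$

Let $k(x)$ be the least $j<J$ with $\omega(x,4r_j)^2\le4V(x,4r_j)$, or $J$ if there is none. Then $\omega(x,4r_{k(x)})^2\le4R(x)$. This follows from (4) in the first case and from $4r_J<1/n$ in the second. Hence $\Omega_k\le4\,\mathbb ER(X)$.

It remains to bound $M$. Fix $1\le j\le J$ and write $V_j(y)=V(y,16r_j)$. Let $z$ belong to a separated set attaining $M_j$, and let $x\in S_j$ be within $6r_j$ of $z$. Every $y\in B(z,r_j/2)$ is within $7r_j$ of $x$. Since $k(x)>j-1$,
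$$4\,\omega(y,16r_j)^2\ge\omega(x,8r_j)^2>4V(x,8r_j)\ge4V_j(y).$$
By (4), $V_j\le R$ on $B(z,r_j/2)$.

For such $y$ we also have $B(y,16r_j)\subset B(z,32r_j)$, a ball of mass at most $D^6\mu(B(z,r_j/2))$. So the integral of $V_j$ over $B(z,r_j/2)$ is at least $\gamma\Delta^2/m$. These balls are disjoint as $z$ varies, and therefore
$$\gamma\Delta^2M_j/m\le\mathbb E\big[V_j(X)\,\mathbf 1\{V_j(X)\le R(X)\}\big].$$

Regularity gives $V_{j+\gamma}\ge2V_j$ for $j\ge4$. Thus the values $V_j(y)$ that do not exceed $R(y)$ sum to at most $(3+2\gamma)R(y)\le5\gamma R(y)$. Summing over $j$ and using $\Delta^2/m\le R$, we obtain $\Delta^2M/m\le6\,\mathbb ER(X)$. Now apply (3). $\square$

### 4.3 Lower-bound

We hide the signal so that a label is useless until its input has been located completely. We then count how many inputs a procedure can locate.

**The family.** Let $b$ be even and $\mathcal X=\{1,\dots,b\}^\ell\times\mathcal Z$. A point $x=(w,z)$ consists of a *word* and a *tail*. Assume that the distance between points with different words depends only on the first position where the words differ.

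Let $\mu$ be the product of the uniform law on words and a law $\nu$ on tails. Let $s:\mathcal Z\to\{-1,1\}$ have mean zero under $\nu$. For $0<a\le1/2$ and signs $\sigma=(\sigma_w)$, let $Y\in\{-1,1\}$ have conditional mean
$$f_\sigma(w,z)=a\,\sigma_w\,s(z).$$
Under every $\sigma$, the word and the label are independent and uniform. Given both, the tail has density $1+a\sigma_wYs(z)$ with respect to $\nu$.

**The referee.** Distance requests are answered by a referee who discloses extra information. Named points are fully disclosed. Every other point has a disclosed prefix, initially empty, and its next letter is called *active*. To compare two points, the referee goes through positions $1,2,\dots,\ell$:

- If both letters are disclosed, it continues when they agree and stops when they differ.
- Otherwise it *tests* whether they agree and announces the outcome. After a success it discloses their value and continues. After a failure it discloses each of the two letters that has now failed $b/2$ tests, and stops.

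Once the whole word of a point is disclosed, its tail is disclosed too, and the point is called *open*. The transcript determines every requested distance.

Fix $\sigma$, the labels and the procedure's random choices. A transcript specifies only the disclosed values and the announced inequalities. The densities of the disclosed tails involve only disclosed words. Hence, at any moment:

> **(U)** Given the transcript, the undisclosed letters are uniform among the assignments satisfying the announced inequalities. These inequalities involve only active and disclosed letters. Given also all words, the undisclosed tails keep their original conditional laws.

**Lemma 5.** *Consider a stretch of at most $N$ requests, and the points not involved in any earlier request. The expected total number of their letters disclosed during the stretch is at most $8N/b$.*

*Proof.* Each test involves an active letter subject to at most $b/2-1$ inequalities. By (U), given all other letters, it is uniform over at least $b/2+1$ values. So the test succeeds with conditional probability at most $2/(b+2)$.

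Each request has at most one failure. The number $S$ of successes is bounded and satisfies $\mathbb ES\le\frac2{b+2}(\mathbb ES+N)$, whence $\mathbb ES\le2N/b$. Successes disclose at most $2S$ letters. The letters in question start with no failures, so failures disclose at most $2N/(b/2)$ of them. $\square$

**Lemma 6.** *Let $1\le j\le\ell$ and*
$$N=\min\Big\{n,\ \frac{8nu}{bj}+4qb^{j-1}\Big\}.$$
*If $4a^2N\le b^\ell$, every $(u,q)$-procedure has risk at least $a^2/4$ for some $\sigma$.*

*Proof.* Disclose the query $x=(w,z)$ when it arrives. Let $H(x)$ be the number of training points with word $w$ that are open once the query is answered. We claim that, for each $\sigma$,
$$\int\mathbb E_\sigma H(x)\,d\mu(x)\le Nb^{-\ell}. \tag{5}$$
The bound $nb^{-\ell}$ is immediate. For the other bound, call a point *deep* if at least $j$ of its letters were disclosed before the query. By Lemma 5, the expected number of deep points is at most $8nu/(bj)$. The query is independent of them, so each has word $w$ with probability $b^{-\ell}$.

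Any other point can become open only by taking part in one of the last $q$ requests. At most $2q$ points do so. When such a point is first chosen for one of these requests, it has at most $j-1$ disclosed letters. By (U), its active letter takes any given value with probability at most $2/b$, and its later letters are unconstrained. So its word is $w$ with conditional probability at most $2b^{j-1-\ell}$. This proves (5).

Let $\sigma'$ be $\sigma$ with the sign $\sigma_w$ reversed. For fixed $x$, compare the laws under $\sigma$ and $\sigma'$ of the labels, the random choices and the transcript. By (U), the only disclosures whose conditional laws differ are tails of training points with word $w$. Each has Kullback–Leibler divergence $a\ln\frac{1+a}{1-a}\le4a^2$. By the chain rule, the total divergence is at most $4a^2\,\mathbb E_\sigma H(x)$.

By (5), the average of this divergence over $x$ and uniform $\sigma$ is at most 1. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/\sqrt2$.

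Finally, $(y-a)^2+(y+a)^2\ge2a^2$ for every real $y$. So the risks at $x$ under $\sigma$ and $\sigma'$ sum to at least $2a^2(1-\mathrm{TV})$. Averaging gives a risk of at least $a^2(1-1/\sqrt2)\ge a^2/4$. $\square$

*Proof of Theorem 2.* Let $b$ be the least even integer with $b\ge6^d$. Then $b\le8^d$, and $\theta=b^{-1/d}$ lies in $[1/8,1/6]$. Take $\mathcal X=\{1,\dots,b\}^{\mathbb N}$ with the uniform product measure. Let $\rho(x,y)=\theta^i$, where $i$ is the length of the longest common prefix of $x$ and $y$.

A ball of radius $r\le1$ is a cylinder of mass between $r^d/b$ and $r^d$. So (1) holds and $C_\rho\le b$. The metric is an ultrametric, so an $r$-separated subset of a ball of radius $6r$ has all its distances in $(r,6r]$. This interval contains at most one power of $\theta$. The subset is thus equidistant, and $K=b$.

For any $\ell\ge1$, take the first $\ell$ letters as the word. Let $s=\pm1$ according to the parity of letter $\ell+1$, and let $a=\theta^{\alpha\ell}/2$. Points at which $f_\sigma$ differs are at distance at least $\theta^\ell$, so $f_\sigma$ is $(1,\alpha)$-Hölder.

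**(a)** Let $j=\lfloor(\delta/4)\log_bn\rfloor$ and $N'=\min\{n,9nu/(bj)\}$. For $n\ge n_0(d,\delta)$ we have
$$j\ge\max\{1,(\delta/8)\log_bn\},\qquad4qb^{j-1}\le4n^{1-3\delta/4}\le\frac n{bj},\qquad N'\ge n^{3/4}.$$
In particular $N\le N'$.

Let $\ell$ be the least integer with $\theta^{(2\alpha+d)\ell}N'\le1$. Then $\ell\ge\frac13\log_bN'\ge j$ and $4a^2N\le b^\ell$. By Lemma 6 and the minimality of $\ell$, the worst-case risk is at least
$$\theta^{2\alpha\ell}/16\ge2^{-10}(N')^{-2\alpha/(2\alpha+d)}.$$
Since $\log b\le3d$, we have $N'\le(216d/\delta)\,n\min\{1,u/(K\log n)\}$. The claim follows because $(216d)^{2/(2+d)}$ is bounded over $d\ge1$.

**(b)** Let $\ell=\lfloor16q/b\rfloor+1$, and keep the query hidden like the other points. By Lemma 5 and Markov's inequality, it stays unopened with probability at least $1/2$. On that event, by (U), $f_\sigma(x)$ equals $a$ or $-a$ with equal probability given the transcript. The risk is therefore at least
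$$a^2/2=\theta^{2\alpha\ell}/8\ge2^{-9-96\alpha q/K}.\qquad\square$$

*Proof of Theorem 3.* By definition, $\min\{n,nu\epsilon_n^d\}=\epsilon_n^{-(2\alpha+d)}$.

**(a)** In the phase that produces $f_n$, the values $\epsilon_L$ and $\epsilon_n$ agree up to a constant factor. By (T1), the whole tree has $\mathcal O(\epsilon_n^{-d})$ nodes. This bounds the query time, and it lets us take $\tau=\mathcal O(\epsilon_n^{-d})$ in Lemma 1. Hence $m+1=\Omega(\epsilon_n^{-(2\alpha+d)})$. If $m=0$, the claim is trivial. Otherwise apply (3) with $k\equiv J$, for which $\Omega_k=\mathcal O(\epsilon_n^{2\alpha})$ and $M=\mathcal O(\epsilon_n^{-d})$.

**(b)** For large $n$, choose an even $b\in[\epsilon_n^{-d}/4,\epsilon_n^{-d}/2]$. Take $\mathcal X=\{1,\dots,b\}\times\{-1,1\}$ with the uniform measure. Distinct points are at distance $\epsilon_n$ if their letters differ, and $\epsilon_n/2$ otherwise. The space has diameter $\epsilon_n$ and at most $\epsilon_n^{-d}$ points, so $C_\rho=1$.

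Let $\ell=j=1$, $s(z)=z$ and $a=\epsilon_n^\alpha/24$. Then every $f_\sigma$ is $(1,\alpha)$-Hölder. Moreover $N\le36\epsilon_n^{-(2\alpha+d)}$, so $4a^2N\le\epsilon_n^{-d}/4\le b$. Lemma 6 gives the claim. $\square$

## 5 Conclusions

On doubling spaces, a stream of length $n$ processed with budget $u$ is worth about $n\min\{1,u/\log n\}$ observations. One procedure attains the resulting rate without knowing the dimension, the smoothness or the input distribution, and no distance-based procedure with query time $n^{1-\delta}$ does better in the worst case.

Our lower-bounds do not apply to methods that read coordinates, and the hard regression functions depend on $n$. We have not determined whether the rate of Theorem 3 can be attained without knowing $\alpha$ and $d$.
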